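# Discovering Action-Dependent Relevance from Adaptively Logged Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reward of an action often depends on only $R$ of the $D$ available types of context, and these types must be found from a log that someone else collected. If each type takes $M$ values, the general guarantee of Atan, Tekin, Xu and van der Schaar needs at least order $M^R/\Delta^2$ observations to detect effects of size $\Delta$. Guarantees based on least squares have the same order. This paper develops an algorithm that needs $M^R+M^{R/2}/\Delta^2$ observations, up to logarithms, when the effects reach a constant fraction of the population. The context types may be arbitrarily dependent. The logging strategy may be unknown and may react to all past rewards, provided that it gives each action a known minimum probability. We prove relevance and total error bounds for general effects. We also prove a lower bound that matches the sample complexity of relevance discovery up to an absolute constant, outside an explicit range of large effects. Its main ingredient is a logging strategy that makes an informative log look exactly like noise.

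## I. Introduction

Records of past decisions usually contain far more information than any one decision requires. A learner who knows which parts matter for which action can ignore the rest. This paper asks how long a log must be before those parts can be identified.

Clinical decision support is a typical application. A patient record has $D$ entries with up to $M$ values each, while the response to a given treatment depends on $R$ of them. Atan, Tekin, Xu and van der Schaar [1] formalized this problem. For dependent context types, they bound the probability that their algorithm LEAR-CCT selects the wrong types for action $a$ by

$$2\binom DR M^R\exp\left(-\tfrac18\Delta_{\rm CCT}(a)^2N_a^*(R)\right).\tag{1}$$

Here $\Delta_{\rm CCT}(a)$ is a gap between ranges of expected rewards, and $N_a^*(R)$ is the least number of observations of $a$ in any configuration of $R$ types. Their total error bound adds an action selection term to (1).

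Two challenges arise in improving (1). The first is that it pays for estimating all $M^R$ expected rewards accurately, although only a set of types is wanted. Avoiding this cost requires pooling weak evidence from many configurations. The second is that the logging strategy is unknown and may depend on history, as when a physician changes practice after a bad outcome. This introduces a small bias in each configuration, and pooling accumulates these biases.

Our contributions are as follows.

- We develop Balanced Contrast Elimination (BCE), which pools evidence without knowing or estimating the logging probabilities. It needs only a lower bound $\eta$ on them.
- We show that BCE finds the relevant types with probability $1-\delta$ from a log whose length is of order
$$\frac{M^R\Delta^2\log(2/\Delta)+\sqrt{M^RL_\delta}+L_\delta}{\eta\gamma},\qquad L_\delta=\log\frac{\binom DR}{\delta}.\tag{2}$$
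Here $\gamma$ is the least mean squared error caused by using a wrong set of types, with errors clipped at $\Delta$. BCE also retains a bound of the form (1).
- We show that no algorithm improves on (2) by more than an absolute constant when $\Delta\le 2M^{-R\eta}$, under the mild parameter restrictions of Theorem 3. This range contains every $\Delta\le1$ if there are at least $R\log_2M$ actions.

## II. Related Work

The first related strand is action-dependent relevance. Besides [1], it includes an online version in which the learner chooses the actions [2], and a propensity-based method for logs produced by a fixed policy [3]. In contrast, our learner controls nothing, and the policy may change after every record.

The second strand selects variables without learning the regression function. Square-root dependence on the size of the model is known in Gaussian white noise [4]. For independent, noiseless Boolean examples, Beretta, Harms and Koch [5] obtain the optimal sample size $\epsilon^{-1}\big(\sqrt{2^R\log\binom DR}+\log\binom DR\big)$ at accuracy $\epsilon$. Conditional independence can also be tested from a sublinear number of independent samples [6]. These results do not cover reward-dependent sampling. The last two terms of (2) have the form found in [4], [5], while the first has no counterpart there. We borrow the idea of learning a direction on one half of the data and testing it on the other [7], the comparison of models through pairwise tests [8], and random-sign lower bounds [9].

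The third strand is inference from adaptively collected data. Reweighting methods such as [10] use the logging probabilities. Self-normalized confidence ellipsoids [11] do not, but they pay for the dimension of the model, which is unavoidable for general adaptive designs [12]. In our problem they lead to a log length of $(M^R+L_\delta)/(\eta\gamma)$ up to logarithms, with $\gamma$ unclipped.

The closest technique to ours is online debiasing [13], [14], which chooses predictable coefficients that gradually cancel a bias. We combine it with a metric computed backward from future contexts and a rule for handling large coefficients. This gives an exponential deviation bound with no dimension factor. Down-weighting records of high leverage appears in [15], and we count such records by a standard determinant argument [16, Ch. 19].

## III. Problem Formulation

We use the model of [1]. There are $K$ actions. Pairs $(\boldsymbol x(t),\boldsymbol y(t))$, $t=1,\dots,N$, are drawn independently from an unknown distribution. Here $\boldsymbol x=(x_1,\dots,x_D)$ is the context and $\boldsymbol y=(y_a)_a$ lists the rewards. The logging strategy draws $a(t)$ with probabilities that are an unknown function of $\boldsymbol x(t)$ and all earlier records. The learner receives

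$$\mathcal Z=\big(\boldsymbol x(t),a(t),y_{a(t)}(t)\big)_{t=1}^N .$$

**Definition 1.** *The relevant set $\mathcal R(a)$ is the minimal set of types such that $f_a(\boldsymbol x)=\mathbb E[y_a\mid\boldsymbol x]$ is a function of $\boldsymbol x_{\mathcal R(a)}$.*

As in [1], its size $R<D$ is given. A *candidate* is a set $\mathcal S$ of $R$ types, and an *$\mathcal S$-cell* is a value of $\boldsymbol x_{\mathcal S}$. When $a$ is fixed, we write $f=f_a$, $A_t=\mathbf 1\{a(t)=a\}$ and $Y_t=y_a(t)$.

## IV. Algorithm

### A. Assumptions

**Assumption 1.**

A1. *Each type takes values in $\{1,\dots,M\}$, with $M\ge2$. We write $m=M^R$.*

A2. *Rewards lie in $[0,1]$.*

A3. *For every context and history, each action has probability at least $\eta$, where $\eta>0$ is known.*

Nothing is assumed about dependence among types. Some condition on logging is necessary, although none is stated in [1]. Suppose that the context consists of two independent fair bits and that $a$ is taken exactly when they agree. Then $y_a=x_1$ and $y_a=x_2$ produce the same log, yet (1) is exponentially small.

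### B. Balanced Contrast Elimination

BCE has a confidence parameter $L\ge1$. Put $\ell=\log(3+5m/L)$ and $n=\lfloor N/2\rfloor$. The *first half* of the log consists of records $1,\dots,n$, and the *second half* of records $n+1,\dots,2n$. Each action $a$ is treated separately. Steps 2 and 3 are run for every ordered pair $(\mathcal S,\mathcal T)$ of distinct candidates.

**Step 1 (cell estimates).** For each candidate $\mathcal T$ and $\mathcal T$-cell $v$, let $n_v$ count the first-half records in $v$, whatever their action. Set $k_v=\lfloor\eta n_v/2\rfloor$. Call $v$ *short* if fewer than $k_v$ of these records have action $a$.

Let $\hat f_{\mathcal T}(v)$ be the sum of the first $k_v$ rewards of $a$ among these records, divided by $k_v$. Missing rewards count as zero, and $\hat f_{\mathcal T}(v)=0$ if $k_v=0$. Let

$$I_{\mathcal T}(v)=\Big\{z\in[0,1]:\ |z-\hat f_{\mathcal T}(v)|\le\sqrt{(L+\log 2m)/(2k_v)}\Big\}.$$

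If $v$ is short or $k_v=0$, use $I_{\mathcal T}(v)=[0,1]$ instead.

**Step 2 (interval test).** For each second-half record, let $z_t\in I_{\mathcal S}(\boldsymbol x_{\mathcal S}(t))$ and $z'_t\in I_{\mathcal T}(\boldsymbol x_{\mathcal T}(t))$ be a closest pair of points. Compute

$$W(\mathcal S,\mathcal T)=\sum_t A_t(z'_t-z_t)(2Y_t-z_t-z'_t).$$

**Step 3 (contrast test).** Call a $\mathcal T$-cell $v$ *large* if $k_v\ge8\ell$. In each large cell, retain the first $3n_v$ second-half records, or all of them if there are fewer. Discard the rest of the second half. Number the retained records $t=1,\dots,n'$ in time order. Let $\phi_t\in\mathbb R^{2m}$ concatenate the indicator vectors of the record's $\mathcal S$-cell and $\mathcal T$-cell.

*Backward pass.* Start from $G_{n'+1}=(L/m)I$. For $t=n',\dots,1$, set

$$q_t=\phi_t^\top G_{t+1}^{-1}\phi_t,\qquad s_t=\min\{1,1/q_t\},\qquad w_t=\eta s_t/4,\qquad G_t=G_{t+1}+w_t\phi_t\phi_t^\top .$$

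These quantities depend only on the contexts. For vectors indexed by retained records, write $\langle g,h\rangle_w=\sum_tw_tg_th_t$. Let $\Pi$ be the orthogonal projection that subtracts the weighted mean within each $\mathcal S$-cell. We identify a function of the context with its values on the retained records, and set

$$c=\Pi\hat f_{\mathcal T},\qquad r_1=\frac{1}{\|c\|_w}\sum_tw_tc_t\phi_t,$$

with $r_1=0$ if $c=0$.

*Forward pass.* For $t=1,\dots,n'$, set

$$\xi_t=\phi_t^\top G_{t+1}^{-1}r_t,\qquad \omega_t=s_t\xi_t,\qquad \rho_t=s_t\xi_t^2 .$$

Call $t$ *regular* if $\rho_t\le1/L$. Put $B_t=A_t$ if $t$ is regular and $B_t=1$ otherwise, and update $r_{t+1}=r_t-B_t\omega_t\phi_t$. Finally, compute

$$Z(\mathcal S,\mathcal T)=\sum_{t\ \rm regular}A_t\omega_tY_t .$$

The vector $r_t$ is the part of the contrast that remains to be measured. When a regular record is assigned to another action, its share passes to later records. Each coefficient $\omega_t$ is determined before its reward is drawn.

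**Step 4 (selection).** Eliminate $\mathcal S$ if $W(\mathcal S,\mathcal T)>L$ or $Z(\mathcal S,\mathcal T)>6\sqrt L$ for some $\mathcal T$. Let $\hat{\mathcal R}(a)$ be any surviving candidate, or any candidate if none survives. At a context $\boldsymbol x$, recommend the action $\hat a(\boldsymbol x)$ with the largest sample mean reward in its cell $\boldsymbol x_{\hat{\mathcal R}(a)}$. These means use the whole log, and an empty mean is zero.

## V. Performance Analysis

### A. Error Metrics

Following [1], the relevance error and the total error are

$$P_{\rm rel}(a)=\mathbb P\big(\hat{\mathcal R}(a)\ne\mathcal R(a)\big),\qquad P^\epsilon_{\rm err}(\boldsymbol x)=\mathbb P\Big(f_{\hat a(\boldsymbol x)}(\boldsymbol x)<\max_af_a(\boldsymbol x)-\epsilon\Big).$$

### B. Theoretical Analysis of BCE

For $0<\Delta\le1$, define the *relevance gap at resolution $\Delta$* by

$$\Gamma_a(\mathcal S,\Delta)=\min_g\mathbb E\min\big\{(f_a(\boldsymbol x)-g(\boldsymbol x_{\mathcal S}))^2,\Delta^2\big\},\qquad \gamma_a(\Delta)=\min_{\mathcal S\ne\mathcal R(a)}\Gamma_a(\mathcal S,\Delta).$$

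The second minimum is over candidates. For $\Delta=1$ this is the usual mean squared gap. If every predictor based on a wrong candidate errs by at least $\Delta$ on a fraction $\tau$ of the population, then $\gamma_a(\Delta)\ge\tau\Delta^2$.

The gap used in [1] is

$$\Delta_{\rm CCT}(a)=\min_{\mathcal S\ne\mathcal R(a)}\big[\operatorname{range}(f_a)-\operatorname{range}(\mathbb E[f_a\mid\boldsymbol x_{\mathcal S}])\big],$$

where the range is the maximum minus the minimum. Let $p_{\min}$ be the least probability of a cell of any candidate.

We use two standard inequalities. Let $\mathcal F_t$ be generated by all $N$ contexts and the first $t$ records, and let $\varepsilon_t=Y_t-f(\boldsymbol x(t))$. Future contexts are independent of the past. Hence $\mathbb P(A_t=1\mid\mathcal F_{t-1})\ge\eta$, and $\varepsilon_t$ is centered given $(\mathcal F_{t-1},A_t)$. By Hoeffding's lemma, coefficients $\alpha_t$ determined by $(\mathcal F_{t-1},A_t)$ satisfy

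$$\mathbb E\Big[\exp\Big(\sum_t\alpha_t\varepsilon_t-\tfrac18\sum_t\alpha_t^2\Big)\,\Big|\,\mathcal F_0\Big]\le1.\tag{3}$$

The second is the Chernoff bound. If $[0,1]$-valued variables have conditional means bounded below by constants with sum $\nu$, then their sum is below $\nu/2$ with probability at most $e^{-\nu/8}$.

For a pair $(\mathcal S,\mathcal T)$, define

$$\mu=\langle c,f\rangle_w/\|c\|_w,\qquad \Theta=\|\Pi f\|_w^2,$$

with $\mu=0$ if $c=0$. Note that $\mu=0$ when $\mathcal S=\mathcal R(a)$. The first proposition shows that $Z$ estimates $\mu$ with an error that does not depend on $m$.

**Proposition 1.** *If $\mathcal R(a)\in\{\mathcal S,\mathcal T\}$, then $|Z(\mathcal S,\mathcal T)-\mu|\le6\sqrt L$ with probability at least $1-3e^{-L}$.*

*Proof.* On the retained records, $f=\phi_t^\top\theta$ for a vector $\theta$ with $\|\theta\|_2^2\le m$. Thus $\mu=r_1^\top\theta$.

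Let $\Phi_t=r_t^\top G_t^{-1}r_t$. Cauchy–Schwarz gives $(r_1^\top y)^2\le y^\top G_1y$ for every $y$, so $\Phi_1\le1$. By the Sherman–Morrison formula and $s_tq_t\le1$,

$$\Phi_{t+1}=\Phi_t+\frac{w_t\xi_t^2}{1+w_tq_t}-B_t(2s_t-s_t^2q_t)\xi_t^2\le\Phi_t+\Big(\frac\eta4-B_t\Big)\rho_t.\tag{4}$$

The value $\rho_t$ is determined before $A_t$ is drawn. For regular $t$, the conditional expectation of $e^{-LA_t\rho_t}$ is at most $1-\eta L\rho_t/2\le e^{-\eta L\rho_t/2}$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\sum_{t\ \rm regular}(\eta/2-A_t)\rho_t\le1 .$$

On this event, $Q=\sum_tB_t\rho_t$ satisfies $\frac\eta2\sum_t\rho_t\le Q+1$. Summing (4) gives $0\le\Phi_{n'+1}\le1+\frac{Q+1}2-Q$. Hence $Q\le3$ and $\Phi_{n'+1}\le3/2$.

Since $r_1-r_{n'+1}=\sum_tB_t\omega_t\phi_t$,

$$Z-\mu=\sum_{t\ \rm regular}A_t\omega_t\varepsilon_t-\sum_{t\ \rm not\ regular}\omega_t\phi_t^\top\theta-r_{n'+1}^\top\theta .$$

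We bound the three terms, using $\omega_t^2\le\rho_t$.

- Apply (3) with coefficients $\pm\sqrt LA_t\omega_t$ on the regular records. Outside an event of probability $2e^{-L}$, the first term has absolute value at most $(1+Q/8)\sqrt L\le\frac{11}8\sqrt L$.
- If $t$ is not regular, then $|\omega_t|\le\sqrt{\rho_t}\le\sqrt L\rho_t$. Since $\phi_t^\top\theta\in[0,1]$, the second term has absolute value at most $3\sqrt L$.
- The third term has absolute value at most $\sqrt{(L/m)\Phi_{n'+1}}\,\|\theta\|_2\le\sqrt{3L/2}$.

These bounds sum to less than $6\sqrt L$. □

The next proposition shows that the first half yields a useful contrast even when each cell estimate is mostly noise.

**Proposition 2.** *Let $\mathcal T=\mathcal R(a)$, and condition on the contexts.*

*(a) With probability at least $1-e^{-L}$, every interval $I_{\mathcal T}(v)$ contains $f(v)$.*

*(b) If $\Theta\ge6000(\sqrt{mL}+L)$, then $\mu>12\sqrt L$ with probability at least $1-3e^{-L}$.*

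*Proof.* For $k_v\ge1$, write $\hat f_{\mathcal T}(v)=f(v)+\zeta_v-b_v$. Here $k_v\zeta_v$ is the sum of $\varepsilon_t$ over the records used, and $0\le b_v\le\mathbf 1\{v\text{ short}\}$. At most $k_v$ records are used, and each is chosen before its reward is seen. So for constants $\alpha_v$, (3) gives

$$\mathbb E\exp\Big(\sum_v\alpha_v\zeta_v\Big)\le\exp\Big(\sum_v\frac{\alpha_v^2}{8k_v}\Big).\tag{5}$$

In particular $\mathbb P(|\zeta_v|>z)\le2e^{-2k_vz^2}$, which proves (a).

For (b), all sums and products are over large cells. The total weight of such a cell is at most $3\eta n_v/4\le2k_v$. We prove three bounds, each failing with probability at most $e^{-L}$.

First, by the Chernoff bound, all cells of a given set $E$ are short with probability at most $\exp(-\sum_{v\in E}k_v/4)$. Let $F=\sum_vk_v\mathbf 1\{v\text{ short}\}$. Expanding the product gives

$$\mathbb Ee^{F/8}=\mathbb E\prod_v\big(1+(e^{k_v/8}-1)\mathbf 1\{v\text{ short}\}\big)\le\prod_v(1+e^{-k_v/8})\le e^{me^{-\ell}}\le e^{L/5}.$$

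Markov's inequality yields $F\le10L$, and so $\|b\|_w^2\le20L$.

Second, take $\alpha_v=\sqrt{2k_v}\,g_v$ in (5) and average over independent standard normal $g_v$. This gives $\mathbb E\exp(\sum_vk_v\zeta_v^2)\le2^{m/2}$. Hence $\|\zeta\|_w^2\le2\sum_vk_v\zeta_v^2\le m+2L$.

Third, $\langle\zeta,\Pi f\rangle_w=\sum_v\alpha_v\zeta_v$ with $\alpha_v=\sum_{t\in v}w_t(\Pi f)_t$. These coefficients depend only on the contexts, and $\sum_v\alpha_v^2/k_v\le2\Theta$ by Cauchy–Schwarz. Thus (5) yields $\langle\zeta,\Pi f\rangle_w\ge-\sqrt{\Theta L}$.

When all three bounds hold,

$$\langle c,f\rangle_w=\langle f+\zeta-b,\Pi f\rangle_w\ge\Theta-6\sqrt{\Theta L}\ge\Theta/2,$$

$$\|c\|_w\le\sqrt\Theta+\sqrt m+6\sqrt L\le\sqrt m+\tfrac32\sqrt\Theta .$$

Therefore $\mu\ge\Theta/(2\sqrt m+3\sqrt\Theta)>12\sqrt L$. □

It remains to show that enough of the gap survives the discarding and down-weighting in Step 3.

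**Proposition 3.** *Suppose that $\Gamma=\Gamma_a(\mathcal S,\Delta)$ satisfies $\eta N\Gamma\ge10^6(m\Delta^2\ell+\sqrt{mL}+L)$. Then $\Theta\ge6000(\sqrt{mL}+L)$ with probability at least $1-2e^{-L}$.*

*Proof.* *Down-weighted records.* Let $n_0$ count the records with $q_t>1$. Each has $w_tq_t=\eta/4$. Form matrices $G'_t\preceq G_t$ by adding to $(L/m)I$ only the terms of these records, in the same order. Each addition multiplies the determinant by at least $1+\eta/4$ and increases the trace by at most $\eta/2$. The initial trace is $2L$, so the arithmetic–geometric mean inequality gives

$$\frac{\eta n_0}5\le n_0\log\Big(1+\frac\eta4\Big)\le2m\log\Big(1+\frac{\eta n_0}{4L}\Big)\le2m\Big(\frac{\eta n_0}{20m}+\log\Big(1+\frac{5m}L\Big)\Big).$$

Hence $n_0\le20m\ell/\eta$.

*Discarded records.* For a set $E$ of $\mathcal T$-cells, let $n_E$ and $\tilde n_E$ be its counts in the two halves. Since $e^{1/2}+e^{-3/2}<2$, we have $\mathbb E\exp((\tilde n_E-3n_E)/2)\le1$. A union bound over the $2^m$ sets shows that $\sum_v(\tilde n_v-3n_v)_+\le2(m+L)$ with probability at least $1-e^{-L}$. A cell that is not large has $n_v\le18\ell/\eta$. On this event, therefore, at most $2(m+L)+54m\ell/\eta$ records are discarded.

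*The gap in the second half.* Let $\psi(z)=\min\{z^2,\Delta^2\}$. By continuity, each $\mathcal S$-cell $u$ has a value $g_0(u)$ such that

$$\mathbb E[\psi((f-g_0)_+)\mid u]=\mathbb E[\psi((g_0-f)_+)\mid u].$$

Choosing one of these two one-sided losses in each cell produces at most $2^m$ functions. Each takes values in $[0,\Delta^2]$ and has mean at least $\Gamma/2$. For every function $g$ of $\boldsymbol x_{\mathcal S}$, the loss $\psi(f-g)$ dominates one of them: choose the first where $g\le g_0$ and the second elsewhere.

By the Chernoff bound, the sum of $\psi(f-g)$ over the second half is at least $n\Gamma/4$ for all $g$ simultaneously. The failure probability is at most $2^me^{-n\Gamma/(16\Delta^2)}\le e^{-L}$, by the hypothesis and $n\ge N/3$.

Records that are neither discarded nor down-weighted have weight $\eta/4$. Consequently,

$$\Theta=\min_g\|f-g\|_w^2\ge\frac\eta4\Big[\frac{n\Gamma}4-\Delta^2\Big(\frac{74m\ell}\eta+2m+2L\Big)\Big]\ge\frac{\eta N\Gamma}{48}-19m\Delta^2\ell-L .$$

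The claim follows. □

**Theorem 1. *Relevance Error Bound for BCE.*** *Under (A1)–(A3), suppose that at least one of the following holds:*

*(i) $\eta N\gamma_a(\Delta)\ge10^6\big(m\Delta^2\log(3+5m/L)+\sqrt{mL}+L\big)$ for some $\Delta\in(0,1]$;*

*(ii) $\eta Np_{\min}\Delta_{\rm CCT}(a)^2\ge10^6(L+\log m)$.*

*Then*

$$P_{\rm rel}(a)\le13\binom DRe^{-L}.$$

*Proof.* Fix a pair of candidates and condition on the first half. Let $d(\boldsymbol x)$ be the distance between the two intervals at $\boldsymbol x$, and let $W_t$ be the $t$-th summand of $W$. Given the past, the current context and $A_t=1$, this summand varies over an interval of length $2d$. Its mean is at most $-d^2$ if $f\in I_{\mathcal S}$, and at least $d^2$ if $f\in I_{\mathcal T}$. Under this conditioning, Hoeffding's lemma gives

$$\mathbb Ee^{W_t}\le e^{-d^2/2}\ \text{ if }f\in I_{\mathcal S},\qquad\mathbb Ee^{-W_t}\le e^{-d^2/2}\ \text{ if }f\in I_{\mathcal T}.\tag{6}$$

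*The relevant set survives.* Let $\mathcal S=\mathcal R(a)$. Its intervals all contain $f$ except with probability $e^{-L}$. In that case, (6) gives $\mathbb P(W>L)\le e^{-L}$ for each $\mathcal T$. Since $\mu=0$, Proposition 1 gives $\mathbb P(Z>6\sqrt L)\le3e^{-L}$. So $\mathcal R(a)$ is eliminated with probability at most $5\binom DRe^{-L}$.

Now fix $\mathcal S\ne\mathcal R(a)$ and take $\mathcal T=\mathcal R(a)$. It suffices to show that $\mathcal S$ survives with probability at most $8e^{-L}$.

*Case (i).* By Propositions 3, 2(b) and 1, we have $Z\ge\mu-6\sqrt L>6\sqrt L$ except with probability $8e^{-L}$.

*Case (ii).* Write $\Delta=\Delta_{\rm CCT}(a)$. Except with probability $4me^{-\eta np_{\min}/16}\le e^{-L}$, every cell of $\mathcal S$ and $\mathcal T$ has at least $np_{\min}/2$ first-half records and is not short. All interval radii are then at most $\Delta/24$. Except with a further probability $e^{-L}$, the intervals of $\mathcal T$ contain $f$. On these events,

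$$d\ge|f-\hat f_{\mathcal S}|-\Delta/8 .$$

By the definition of $\Delta_{\rm CCT}$, either $\mathbb E[f\mid u]\le\max f-\Delta/2$ for all $\mathcal S$-cells $u$, or $\mathbb E[f\mid u]\ge\min f+\Delta/2$ for all of them. The cases are symmetric, so assume the first. Let $v^+$ be a $\mathcal T$-cell on which $f$ is maximal.

If $\hat f_{\mathcal S}(u)\le\max f-\Delta/4$, then $d\ge\Delta/8$ on $u\cap v^+$. Otherwise $\hat f_{\mathcal S}(u)-\mathbb E[f\mid u]\ge\Delta/4$, so $\mathbb E[d\mid u]\ge\Delta/8$. In both cases $\mathbb E[d^2\mathbf 1_u]\ge\mathbb P(u\cap v^+)\Delta^2/64$. Summing over $u$ gives $\mathbb Ed^2\ge p_{\min}\Delta^2/64$.

Averaging (6) over the action and the fresh context bounds the conditional mean of $e^{-W_t}$ by $1-\eta\,\mathbb Ed^2/4$. Therefore

$$\mathbb P(W\le L)\le\exp\big(L-\eta np_{\min}\Delta^2/256\big)\le e^{-L}.\qquad\square$$

**Theorem 2. *Total Error Bound for BCE.*** *Suppose that every action satisfies the hypothesis of Theorem 1. Let $p_a(\boldsymbol x)$ be the probability of the cell $\boldsymbol x_{\mathcal R(a)}$. For every $\boldsymbol x$ and $0<\epsilon\le1$,*

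$$P^\epsilon_{\rm err}(\boldsymbol x)\le2\sum_a\exp\big(-\epsilon^2\eta Np_a(\boldsymbol x)/8\big)+13K\binom DRe^{-L}.$$

*Proof.* The second term covers all relevance errors. If none occurs, an error requires that a fixed optimal action be underestimated, or another action be overestimated, by at least $\epsilon/2$.

Let $j$ count the records with action $a$ in the cell $\boldsymbol x_{\mathcal R(a)}$, and let $\Sigma$ be the sum of their noise terms. Put $j_0=\eta Np_a(\boldsymbol x)/2$. The Chernoff bound gives $\mathbb P(j<j_0)\le e^{-j_0/4}$. By (3), $\mathbb E\exp(\pm2\epsilon\Sigma-\epsilon^2j/2)\le1$. So for either sign,

$$\mathbb P(\pm\Sigma\ge\epsilon j/2,\ j\ge j_0)\le e^{-\epsilon^2j_0/2}.$$

Summing over actions proves the claim. □

**Corollary 1. *Sample Complexity Bound for BCE.*** *Suppose $\gamma_a(\Delta)\ge\gamma$, and run BCE with $L=L_\delta+\log13+m\Delta^4$. There is an absolute constant $C$ such that $P_{\rm rel}(a)\le\delta$ whenever*

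$$N\ge\frac C{\eta\gamma}\Big(m\Delta^2\log\frac2\Delta+\sqrt{mL_\delta}+L_\delta\Big).$$

*Proof.* We have $\ell\le\log(3+5\Delta^{-4})\le4\log(2/\Delta)$ and $\sqrt{mL}+L=O(\sqrt{mL_\delta}+L_\delta+m\Delta^2)$. Apply Theorem 1(i). □

If $\Delta$ is unknown, the choice $L=L_\delta+\log13$ works for all resolutions at once, with $\ell$ in place of $\log(2/\Delta)$.

### C. Lower Bound for All Algorithms

Throughout this subsection, assume

$$K\ge2,\qquad2\le R<D,\qquad\eta\le\frac1{2K},\qquad0<\gamma\le2^{-13}\Delta^2,\qquad\delta\le\frac1{32}.\tag{7}$$

Put $\beta=\Delta/4$ and $\tau=256\gamma/\beta^2\le1/2$. The context types are independent. Type 1 equals $1$ with probability $1-\tau$ and is otherwise uniform on $\{2,\dots,M\}$. The other types are uniform. Call a context *active* if $x_1\ne1$. A candidate $\mathcal S$ containing type 1 has $m'=(M-1)M^{R-1}\ge m/2$ active cells.

Given signs $\sigma(v)\in\{-1,1\}$ on these cells, let $y_a$ be Bernoulli with mean

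$$f(\boldsymbol x)=\tfrac12\big(1+\beta\sigma(\boldsymbol x_{\mathcal S})\big)$$

on active contexts, and with mean $1/2$ elsewhere. The other actions have fixed, known reward distributions. They share equally the probability not given to $a$.

Consider the following *erasing strategy*, with $p=3\eta/2$. Each active cell $v$ holds a number $z$, initially zero. On a visit to $v$, take action $a$ with probability

$$\pi=\frac p{1+\sigma(v)z}\ \text{ if }|z|\le\tfrac12,\qquad\pi=p\ \text{ otherwise}.$$

If $a$ is taken and yields $y$, set $z=\beta(2y-1)$. If it is not taken, replace $z$ by $z/(1-p)$. On inactive contexts, take $a$ with probability $p$.

This strategy depends on the expected rewards, as an experienced physician's might, but it never sees the current reward. It satisfies (A3), because $\eta\le\pi\le3\eta$ and $(K+2)\eta\le1$.

**Proposition 4.** *Let the signs be independent and uniform, and put $k=\log(2/\Delta)/(2\eta)$. Condition on a context sequence that visits no active cell more than $k$ times. Then the erasing strategy produces exactly the same distribution of logs as taking $a$ with constant probability $p$ and giving it fair-coin rewards.*

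*Proof.* Since $p\le3/8$, we have $(1-p)^{-1}\le e^{2\eta}$. Thus $|z|\le\beta e^{2\eta k}=1/2$ at every visit.

Fix the signs. The likelihood ratio against the fair-coin log is a product of one factor for each active cell. We claim that the factor of $v$ always equals $1+\sigma(v)z$. This holds initially. If $a$ is taken and yields $y$, the factor becomes

$$(1+\sigma(v)z)\cdot\frac\pi p\cdot\big(1+\sigma(v)\beta(2y-1)\big)=1+\sigma(v)\beta(2y-1).$$

If another action is taken, it becomes

$$(1+\sigma(v)z)\,\frac{1-\pi}{1-p}=1+\frac{\sigma(v)z}{1-p}.$$

Both expressions agree with the update of $z$. Since $z$ is a function of the observed log, each factor averages to one over its sign. □

**Theorem 3. *Sample Complexity Lower Bound.*** *Assume (7). Suppose that an algorithm has $P_{\rm rel}(a)\le\delta$ for every distribution and logging strategy satisfying (A1)–(A3) and $\gamma_a(\Delta)\ge\gamma$. Then, for an absolute constant $c_0>0$,*

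$$N\ge\frac{c_0}{\eta\gamma}\Big(m^{1-2\eta/\log(2/\Delta)}\,\Delta^2\log\frac2\Delta+\sqrt{mL_\delta}+L_\delta\Big).$$

*This holds even if the types are independent and their distribution is known.*

*Proof.* *The gap of the instances.* Call $\sigma$ *good* if, for each $i\in\mathcal S\setminus\{1\}$, resampling type $i$ in a uniform active cell changes the sign with probability at least $1/8$.

The parity $\sigma(v)=\prod_{i\in\mathcal S}(-1)^{v_i}$ is good. For uniform random signs, each of these probabilities has mean at least $1/4$, and changing one sign moves it by at most $2/m'$. By McDiarmid's inequality, random signs are good except with probability $Re^{-m/256}$.

Any other candidate $\mathcal T$ omits some $i\in\mathcal S$. Let $\boldsymbol x'$ be $\boldsymbol x$ with type $i$ resampled. For good signs, $\mathbb P(f(\boldsymbol x)\ne f(\boldsymbol x'))\ge\tau/8$. For $i=1$, this follows from $2\tau(1-\tau)\ge\tau$. When the two values differ, one of them is at least $\beta/4$ away from $g(\boldsymbol x_{\mathcal T})$, whatever $g$ is. Hence $\mathcal R(a)=\mathcal S$ and

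$$\gamma_a(\Delta)\ge\tfrac12(\beta/4)^2\,\tau/8=\gamma .$$

*A divergence requirement.* First let $a$ be taken with constant probability $\eta$. Let $P_0$ be the law of the log when its rewards are fair coins. There are $H=\binom{D-1}{R-1}\ge2$ candidates containing type 1, and $H^2\ge\binom DR$. Choose one, $\mathcal S$, for which $p_0=P_0(\hat{\mathcal R}(a)=\mathcal S)\le1/H$.

Write $\mathsf J(P,P_0)={\rm KL}(P\|P_0)+{\rm KL}(P_0\|P)$. If $p_1=P(\hat{\mathcal R}(a)=\mathcal S)\ge1-2\delta$, data processing gives

$$\mathsf J(P,P_0)\ge(p_1-p_0)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge\frac14\log\frac{3H}{16\delta}\ge\frac{L_\delta}8.\tag{8}$$

*The third term.* Use the parity signs. Each observed active reward contributes $\frac\beta2\log\frac{1+\beta}{1-\beta}\le2\beta^2$ to $\mathsf J$. So $\mathsf J\le2\beta^2\eta N\tau=512\eta N\gamma$, and (8) gives $\eta N\gamma\ge L_\delta/4096$.

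This proves the theorem if $m<256L_\delta$, because the other two terms are then $O(L_\delta)$. From now on assume $m\ge256L_\delta$. Since $R\le\binom DR$, random signs are good except with probability $\delta$. Under random signs, the algorithm therefore returns $\mathcal S$ with probability at least $1-2\delta$.

*The second term.* Use random signs, and condition on the contexts and actions. An active cell with $j$ observed rewards has likelihood ratio

$$\Lambda=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^j\big(1+\sigma\beta(2y_i-1)\big).$$

It contributes $\mathbb E_0[(\Lambda-1)\log\Lambda]$ to $\mathsf J$. This contribution is at most $4j(j-1)\beta^4$:

- If $j\le1$, then $\Lambda=1$.
- If $j\ge2$ and $j\beta^2\le1$, then $\Lambda\ge(1-\beta^2)^{j/2}\ge1/2$. The contribution is at most $2\mathbb E_0(\Lambda-1)^2=2\sum_{i\ge1}\binom j{2i}\beta^{4i}\le2j(j-1)\beta^4$.
- If $j\beta^2>1$, convexity of $\mathsf J$ bounds it by $2j\beta^2\le4j(j-1)\beta^4$.

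Since $\mathbb E\,j(j-1)\le(\eta N\tau/m')^2$, summing over cells gives $\mathsf J\le8(256\eta N\gamma)^2/m$. By (8), $\eta N\gamma\ge\sqrt{mL_\delta}/2048$.

*The first term.* Now use random signs and the erasing strategy. Choose $\mathcal S\ni1$ that is returned with probability at most $1/2$ on the fair-coin log of Proposition 4. The total variation distance between the two laws must be at least $1/2-2\delta\ge1/4$. By Proposition 4, some active cell is therefore visited more than $k$ times with probability at least $1/4$.

The number of visits to one active cell is binomial with mean $\lambda=N\tau/m'$. The binomial tail bound and a union bound give $m(e\lambda/k)^k\ge1/4$. Since $k\ge1$,

$$\frac{8192N\gamma}{m\Delta^2}\ge\lambda\ge\frac k{4e}\,m^{-1/k}.$$

Substituting $k$ gives the first term. The largest of the three bounds is at least a third of their sum. □

The first terms of Corollary 1 and Theorem 3 differ by the factor $m^{2\eta/\log(2/\Delta)}$. This is at most $e^2$ when $\Delta\le2m^{-\eta}$. In that range, under (7), expression (2) is the minimax sample complexity up to absolute constants. The same holds whenever its first term is dominated by the other two.

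### D. Comparison of BCE with Earlier Guarantees

Suppose that $a$ is taken at a rate of order $\eta$, that $f_a$ has range at most $\Delta$, and that $\gamma_a(\Delta)$ is of order $\Delta^2$. The guarantees require the following numbers of observations of $a$.

| Guarantee | Order of observations |
|---|---|
| LEAR-CCT, bound (1) | at least $M^R(L_\delta+R\log M)/\Delta^2$ |
| Least squares with [11] | $(M^R+L_\delta)/\Delta^2$, up to logarithms |
| BCE | $M^R\log(2/\Delta)+(\sqrt{M^RL_\delta}+L_\delta)/\Delta^2$ |

- At $\Delta^2=M^{-R/2}$, the requirement falls from $M^{3R/2}$ to $M^R$, up to logarithms.
- When the gap is confined to a few cells, condition (ii) of Theorem 1 applies. It gives the sample requirement of (1) up to constants, with $\eta Np_{\min}$ in the role of $N_a^*(R)$. It holds for every strategy satisfying (A3).
- If contexts have full support, $\gamma_a(\Delta)$ is always positive, whereas $\Delta_{\rm CCT}(a)$ can vanish. For example, take fair bits and let $f_a=x_2$ if $x_1=0$ and $f_a=x_3$ otherwise. The wrong candidate $\{1,2,4\}$ attains the full range, so (1) gives no guarantee.
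- BCE compares all pairs of candidates and is more expensive to run than LEAR-CCT. The other algorithm of [1], LEAR-ICT, remains preferable when types are independent, logging ignores the context, and every relevant type has a sizable marginal effect.

## VI. Conclusions

Relevant context types can be identified well before the rewards are estimated accurately, even from a log whose unknown strategy reacts to those rewards. For widespread effects of size $\Delta$, the coefficient of $1/\Delta^2$ in the sample size falls from $M^R$ to $\sqrt{M^RL_\delta}+L_\delta$. The erasing strategy shows that the additional term $M^R\log(2/\Delta)$ is necessary when $\Delta\le2M^{-R\eta}$. For larger effects, our bounds differ by a factor of order at most $M^{2R\eta/\log(2/\Delta)}$, and the exact rate remains open. The numerical constants have not been optimized.
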